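\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\AoA}{\mathrm{AoA}}
\newcommand{\MoM}{\mathrm{MoM}}
\newcommand{\MoA}{\mathrm{MoA}}
\newcommand{\AoM}{\mathrm{AoM}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Distortion Bounds for Constrained Distributed Two-Facility Location with Max-Variant Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Agents on the real line are divided into groups, two facilities are to be opened at different members of a multiset of candidate locations, and each agent pays her distance to the farther facility. In a distributed mechanism, every group nominates two candidates and the facilities are chosen among the nominees. Xu, Liu, Fang and Voudouris bounded the best distortion of deterministic strategyproof distributed mechanisms under four social objectives. We give a short, self-contained proof of all their bounds. The upper bounds, which are $7$ for the Average-of-Average cost, $3$ for the Max-of-Max cost, and $2+\sqrt5$ for the Max-of-Average and Average-of-Max costs, all follow from one inequality by counting the agents on either side of a single point. The lower bounds come from two constructions, one of which raises the Max-of-Average lower bound from $(3+\sqrt{17})/2$ to $2+\sqrt3$.
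\end{abstract}

\begin{keyword}
Facility location \sep Distributed mechanisms \sep Strategyproofness \sep Distortion \sep Quantiles
\end{keyword}

\end{frontmatter}

\section{Introduction}

A planner who places facilities according to the reported positions of their users must make truthful reporting worthwhile, and usually gives up some efficiency to do so. Measuring this loss is the subject of approximate mechanism design without money, which began with Procaccia and Tennenholtz~\cite{PT}. A second loss arises when the decision is \emph{distributed}, so that the users are split into groups and the planner sees only what each group nominates~\cite{FMV,FV}. The \emph{distortion} of a mechanism, the worst-case ratio of its cost to the optimal cost, accounts for both.

Xu, Liu, Fang and Voudouris~\cite{XLFV} studied distortion for two facilities on a line, where the facilities are confined to given candidate locations and each agent pays her distance to the farther one (the \emph{max-variant cost}). Their main result is a lower and an upper bound for each of four objectives, obtained by taking an average or a maximum within the groups and again across them. They treat the objectives separately. The upper bounds use a reduction to groups of equal size and, for each of the two mixed objectives, six cases for the order of the chosen and the optimal facilities. The lower bounds use four chains of four to six instances each. This paper gives a much shorter route to the same result.

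\subsection{Our Results}

We prove the bounds in Table~\ref{tab:results} for deterministic strategyproof distributed mechanisms on the line. The upper bounds hold for the same $(\alpha,\beta)$-Quantile Mechanisms as in~\cite{XLFV}, with any number of groups of any sizes. Seven of the eight entries equal those of~\cite{XLFV}. The remaining one, $2+\sqrt3\approx3.73$, improves on their $(3+\sqrt{17})/2\approx3.56$. We also reprove their theorem that no $\alpha,\beta\in(0,1)$ give an Average-of-Average distortion below $7$. No outside result is used in the proofs.

\begin{table}[ht]\centering
\caption{Bounds on the best distortion of a deterministic strategyproof distributed mechanism.}\label{tab:results}
\begin{tabular}{|l|c|c|}
\hline
Social objective & Lower bound & Upper bound\\
\hline
Average-of-Average & $3$ [Theorem~\ref{thm:AoAlow}] & $7$ [Theorem~\ref{thm:AoAup}]\\
Max-of-Max & $3$ [Theorem~\ref{thm:MoMlow}] & $3$ [Theorem~\ref{thm:MoMup}]\\
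Max-of-Average & $2+\sqrt3$ [Theorem~\ref{thm:MoAlow}] & $2+\sqrt5$ [Theorem~\ref{thm:MoAup}]\\
Average-of-Max & $3$ [Theorem~\ref{thm:AoMlow}] & $2+\sqrt5$ [Theorem~\ref{thm:AoMup}]\\
\hline
\end{tabular}
\end{table}

The idea behind the upper bounds is as follows. A Quantile Mechanism returns a cheapest pair for one point $p$, the pivot. The max-variant cost is the distance to the midpoint of the pair plus half the length of the pair, so the difference between the costs of any two pairs is monotone along the line. Hence, on one side of $p$, all agents weakly prefer the output to the optimum, however the two pairs are arranged. If $S$ is the set of agents on that side and $F$ is the objective, the triangle inequality bounds the ratio of the two costs by
\[
1+2\,\frac{F(\one_{N\setminus S})}{F(\one_S)},
\]
where $N$ is the set of all agents and $\one_S$ is the indicator vector of $S$. Each upper bound is then an evaluation of $F$ on zero-one vectors.

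\subsection{Related work}

\paragraph{Heterogeneous facility location}
Zhao et al.~\cite{ZLFN} introduced the non-distributed version of the model. When every agent uses both facilities, they showed that preferences over adjacent pairs of candidates are single-peaked, that choosing the favorite pair of an order statistic is strategyproof, and that $3$ is the best deterministic ratio for both the total and the maximum cost. Our three lower bounds of $3$ use their two-agent instance and are not new. We only point out that this instance can replace three of the chains in~\cite{XLFV}. The single-facility counterparts are due to Feldman et al.~\cite{FFG} and Tang et al.~\cite{TWZZ}, and the reason why quantile rules resist manipulation goes back to Moulin~\cite{Moulin}. That the distance to the farthest member of a set obeys a triangle inequality is known from the work of Caragiannis et al.~\cite{CSV} on committees. Other versions of the two-facility problem allow optional preferences~\cite{LV} or charge the sum of the distances in a general metric space~\cite{KV}.

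\paragraph{Distributed facility location}
For one facility with candidate locations, Filos-Ratsikas and Voudouris~\cite{FV} proved a tight bound of $7$ for the social cost of strategyproof mechanisms. Anshelevich et al.~\cite{AFV} studied the four objectives considered here, and more general ones, in distributed metric voting. The continuous problem is treated in~\cite{FKVZ}, and a variant with facilities at the agents' own positions in~\cite{DKV}.

Apart from~\cite{XLFV}, the work closest to ours is that of Voudouris~\cite{V}, who obtained $2+\sqrt5$ for the two mixed objectives with a single winner on a line, using the quantile $(3-\sqrt5)/2$. He charges the loss of the agents who prefer the optimum to those who prefer the winner, a standard device in metric distortion~\cite{ABEPS}, and carries out the calculation for each objective and each side of the winner. Lemma~\ref{lem:main} performs this charging once, for all objectives and for arbitrary pairs of facilities. Our Max-of-Average lower bound follows the three-site construction of~\cite{XLFV}, with one more use of strategyproofness.

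\section{Preliminaries}

An instance consists of a finite set $N$ of agents with private locations $x_i\in\mathbb R$, a partition of $N$ into nonempty groups $N_1,\dots,N_k$ of sizes $n_1,\dots,n_k$, and a finite multiset $A$ of at least two candidate locations in $\mathbb R$. By a \emph{pair} we mean $\bw=(w_1,w_2)$ with $w_1\in A$ and $w_2\in A\setminus\{w_1\}$, where only one copy of $w_1$ is removed. An agent at $x$ has cost
\[
c(x,\bw)=\max\{|x-w_1|,|x-w_2|\}.
\]

\paragraph{Distributed Mechanism}
A distributed mechanism first gives each group a pair of \emph{representatives}, which depends only on $A$ and the reports of that group. From the representatives alone, it then selects two of them to form the output pair. In particular, if there is only one group, the output is its pair of representatives, up to order. All mechanisms in this paper are deterministic and distributed.

\paragraph{Social Objectives}
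For $u\in\mathbb R_{\ge0}^N$, define
\begin{align*}
\AoA(u)&=\frac1k\sum_{d=1}^k\frac1{n_d}\sum_{i\in N_d}u_i, &
\MoM(u)&=\max_{d}\max_{i\in N_d}u_i,\\
\MoA(u)&=\max_{d}\frac1{n_d}\sum_{i\in N_d}u_i, &
\AoM(u)&=\frac1k\sum_{d=1}^k\max_{i\in N_d}u_i.
\end{align*}
Each such objective $F$ is monotone, subadditive, positively homogeneous, and positive on nonzero vectors. For a pair $\bw$, let $c(\bw)=(c(x_i,\bw))_{i\in N}$ and write $F(\bw)=F(c(\bw))$. For a set $S\subseteq N$, write $F(S)=F(\one_S)$.

\paragraph{Strategyproofness and Distortion}
A mechanism $M$ is \emph{strategyproof} if, whatever the others report, no agent can lower her cost by reporting a false location. Its \emph{distortion} for $F$ is the supremum of $F(M(I))/\min_{\bo}F(\bo)$ over all instances $I$, where $\bo$ ranges over all pairs and $0/0$ is read as $1$.

\medskip
For $\gamma\in[0,1]$, let $Q_\gamma$ of a list of $h$ numbers be its $\max\{1,\lceil\gamma h\rceil\}$-th smallest entry. At least $\gamma h$ entries are at most $Q_\gamma$, and at least $(1-\gamma)h$ entries are at least $Q_\gamma$. For a nonempty $B\subseteq A$, let $t_B(x)$ be the member of $B$ nearest to $x$, with ties broken to the left. This is a non-decreasing function of $x$. The two candidates nearest to $x$ are $t(x)=t_A(x)$ and $s(x)=t_{A\setminus\{t(x)\}}(x)$.

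\medskip
\noindent\textbf{$(\alpha,\beta)$-Quantile Mechanism}~\cite{XLFV}, for $\alpha,\beta\in[0,1]$.
\begin{itemize}
\item Step 1. Group $d$ computes $p_d=Q_\alpha(x_i:i\in N_d)$ and is represented by $(t(p_d),s(p_d))$.
\item Step 2. Set $w_1=Q_\beta(t(p_1),\dots,t(p_k))$. Put $z_d=s(p_d)$ if $t(p_d)=w_1$, and $z_d=t(p_d)$ otherwise. Set $w_2=Q_\beta(z_1,\dots,z_k)$.
\end{itemize}
We call $p=Q_\beta(p_1,\dots,p_k)$ the \emph{pivot}.

\begin{lemma}\label{lem:pivot}
The output of the $(\alpha,\beta)$-Quantile Mechanism is $\bw=(t(p),s(p))$. In particular, $c(p,\bw)\le c(p,\bv)$ for every pair $\bv$.
\end{lemma}

\begin{proof}
Quantiles commute with non-decreasing functions, so $w_1=t(p)$. With $B=A\setminus\{w_1\}$ we have $z_d=t_B(p_d)$ for every $d$, so for the same reason $w_2=t_B(p)=s(p)$.
\end{proof}

Let $\mu_\bw=(w_1+w_2)/2$ and $r_\bw=|w_1-w_2|/2$. Then
\begin{equation}\label{eq:mid}
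c(x,\bw)=|x-\mu_\bw|+r_\bw .
\end{equation}

\begin{lemma}\label{lem:geom}
Let $\bw$ and $\bv$ be any two pairs.
\begin{itemize}
\item[(a)] The function $x\mapsto c(x,\bw)-c(x,\bv)$ is non-decreasing if $\mu_\bw\le\mu_\bv$, and non-increasing if $\mu_\bw\ge\mu_\bv$.
\item[(b)] There is $\Delta\ge0$ such that $c(x,\bw)-c(x,\bv)\le\Delta\le c(x,\bw)+c(x,\bv)$ for all $x$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from~\eqref{eq:mid}, because $|x-a|-|x-b|$ is non-decreasing in $x$ when $a\le b$. Also by~\eqref{eq:mid}, $c(x,\bw)$ is the $\ell_1$ distance in the plane from $(x,0)$ to $(\mu_\bw,r_\bw)$. So (b) is the triangle inequality, with $\Delta=|\mu_\bw-\mu_\bv|+|r_\bw-r_\bv|$.
\end{proof}

\begin{theorem}\label{thm:sp}
For all $\alpha,\beta\in[0,1]$, no agent can gain by misreporting to the $(\alpha,\beta)$-Quantile Mechanism; that is, the mechanism is strategyproof.
\end{theorem}

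\begin{proof}
Suppose that a false report by agent $i$ changes the pivot from $p$ to $p'$ and the output from $\bw$ to $\bv\neq\bw$. Then $p'\ne p$ by Lemma~\ref{lem:pivot}. We take $p'>p$, as the other direction is symmetric. Whether the pivot is at most $p$ depends only on the set of agents whose reports are at most $p$, and it remains so when this set grows. Thus $i$ must have left the set, which means that $x_i\le p$.

Since $\bw$ and $\bv$ consist of the two candidates nearest to $p$ and to $p'$, respectively, the affine function $\sum_{j=1}^2\big((x-w_j)^2-(x-v_j)^2\big)$ is at most $0$ at $p$ and at least $0$ at $p'$. Its slope $4(\mu_\bv-\mu_\bw)$ is therefore nonnegative. Lemmas~\ref{lem:geom}(a) and~\ref{lem:pivot} now give $c(x_i,\bw)-c(x_i,\bv)\le c(p,\bw)-c(p,\bv)\le0$.
\end{proof}

The next lemma yields all four upper bounds. Let
\[
L=\{i\in N:x_i\le p\},\qquad R=\{i\in N:x_i\ge p\}.
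\]
Both sets are nonempty, since some agent is located at $p$.

\begin{lemma}\label{lem:main}
Let $F$ be any of the four objectives, $\bw$ the output of the $(\alpha,\beta)$-Quantile Mechanism, and $\bo$ any pair. For some $S\in\{L,R\}$,
\[
F(\bw)\le\Big(1+2\,\frac{F(N\setminus S)}{F(S)}\Big)F(\bo).
\]
\end{lemma}

\begin{proof}
The function $c(x,\bw)-c(x,\bo)$ is monotone by Lemma~\ref{lem:geom}(a), and at most $0$ at $p$ by Lemma~\ref{lem:pivot}. So for some $S\in\{L,R\}$, every $i\in S$ has $c(x_i,\bw)\le c(x_i,\bo)$. With Lemma~\ref{lem:geom}(b), this gives the coordinatewise inequalities
\[
c(\bw)\le c(\bo)+\Delta\one_{N\setminus S}
\qquad\text{and}\qquad
\Delta\one_S\le2c(\bo).
\]
Applying $F$, we get $F(\bw)\le F(\bo)+\Delta F(N\setminus S)$ and $\Delta\le2F(\bo)/F(S)$.
\end{proof}

To apply the lemma we need two counts, both immediate from the definition of a quantile.
\begin{itemize}
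\item[(L)] At least $\beta k$ groups have $p_d\le p$. Each of them has at least $\alpha n_d$ agents in $L$.
\item[(R)] At least $(1-\beta)k$ groups have $p_d\ge p$. Each of them has at least $(1-\alpha)n_d$ agents in $R$.
\end{itemize}

The lower bounds use strategyproofness only through the following familiar observation. Say that a point \emph{favors} $a\in A$ if it is strictly closer to $a$ than to every candidate at a different position.

\begin{lemma}\label{lem:move}
Let $a$ occur at least twice in $A$. Moving agents from points that favor $a$ to other such points does not change whether a strategyproof mechanism outputs $(a,a)$.
\end{lemma}

\begin{proof}
Move one agent at a time. At both of her positions, $(a,a)$ is her unique cheapest outcome. If only one of the two reports produced it, she would gain by making that report from the other position.
\end{proof}

\section{Average-of-Average cost}

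We begin with the two-agent instance of Zhao et al.~\cite{ZLFN}, which will serve for three of the four objectives.

\begin{theorem}\label{thm:AoAlow}
Every strategyproof mechanism has Average-of-Average distortion at least $3$.
\end{theorem}

\begin{proof}
Let $A=\{-1,-1,1,1\}$ and $0<\theta<1$. For $z>0$, let $I_z$ have two groups of one agent each, located at $-\theta$ and $z$. The output on $I_\theta$ cannot be both $(1,1)$ and $(-1,-1)$. Reflecting the construction if necessary, assume that it is not $(1,1)$. By Lemma~\ref{lem:move},
\begin{equation}\label{eq:two}
\text{for every $z>0$, the output on $I_z$ has a facility at $-1$.}
\end{equation}
On $I_1$ the output therefore costs at least $(3-\theta)/2$, while $(1,1)$ costs $(1+\theta)/2$. Let $\theta\to0$.
\end{proof}

\begin{theorem}\label{thm:AoAup}
The $(\frac12,\frac12)$-Quantile Mechanism has Average-of-Average distortion at most $7$.
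\end{theorem}

\begin{proof}
For $S\in\{L,R\}$, the counts (L) and (R) give $\AoA(S)\ge\frac14$, so $\AoA(N\setminus S)=1-\AoA(S)\le\frac34$. Lemma~\ref{lem:main} gives the bound $1+2\cdot3=7$.
\end{proof}

Other quantiles do no better.

\begin{theorem}\label{thm:class}
For $\alpha,\beta\in(0,1)$, the $(\alpha,\beta)$-Quantile Mechanism has Average-of-Average distortion at least $2/\min\{\alpha\beta,(1-\alpha)(1-\beta)\}-1\ge7$.
\end{theorem}

\begin{proof}
Take $A=\{-1,-1,1,1\}$, $0<\theta<1$, and $k$ groups of $k$ agents each. Let $a=\lceil\alpha k\rceil$ and $b=\lceil\beta k\rceil$. In one instance, put $a$ agents from each of $b$ groups at $-\theta$ and everyone else at $1$. In another, put $k-a+1$ agents from each of $k-b+1$ groups at $\theta$ and everyone else at $-1$. The pivots are $-\theta$ and $\theta$, so the outputs are $(-1,-1)$ and $(1,1)$. In either instance, if $\sigma$ is the fraction of agents at the pivot, the output costs $\sigma(1-\theta)+2(1-\sigma)$ and the opposite pair costs $\sigma(1+\theta)$. As $\theta\to0$ the ratio tends to $2/\sigma-1$. As $k\to\infty$, $\sigma$ tends to $\alpha\beta$ in the first instance and to $(1-\alpha)(1-\beta)$ in the second. The product of these limits is at most $1/16$, so the smaller one is at most $1/4$.
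\end{proof}

\section{Max-of-Max cost}

For this objective the two bounds meet, and the choice of quantiles is irrelevant.

\begin{theorem}\label{thm:MoMlow}
Every strategyproof mechanism has Max-of-Max distortion at least $3$.
\end{theorem}

\begin{proof}
By~\eqref{eq:two}, the output on $I_2$ costs at least $3$, while $(1,1)$ costs $1+\theta$. Let $\theta\to0$.
\end{proof}

\begin{theorem}\label{thm:MoMup}
Every $(\alpha,\beta)$-Quantile Mechanism has Max-of-Max distortion at most $3$.
\end{theorem}

\begin{proof}
In Lemma~\ref{lem:main}, $\MoM(S)=1$ and $\MoM(N\setminus S)\le1$.
\end{proof}

\section{Max-of-Average cost}

As in~\cite{XLFV}, the lower bound makes two groups nominate only the outer sites, although the middle site is better for the two together. The improvement comes from the group $G(2,\frac12)$ below.

\begin{theorem}\label{thm:MoAlow}
Every strategyproof mechanism has Max-of-Average distortion at least $2+\sqrt3$.
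\end{theorem}

\begin{proof}
Let $A=\{-2,-2,0,0,2,2\}$, let $0<\theta<1$, and fix a rational $\lambda\in[\frac23,1)$. Fix a group size $n$ with $\lambda n$ an integer, and let $G(x,y)$ be a group with $\lambda n$ agents at $x$ and the rest at $y$. Suppose that the distortion is less than $1/(1-\lambda)$. We first run the mechanism on single groups.

On $G(2,\frac12)$, the pair $(0,0)$ costs $(1+3\lambda)/2\ge\frac32$ and $(2,2)$ costs $\frac32(1-\lambda)$, so the output is not $(0,0)$. By Lemma~\ref{lem:move}, the output on $G(2,0)$ is not $(0,0)$ either. There $(2,2)$ costs $2(1-\lambda)$, and any pair other than $(0,0)$ and $(2,2)$ costs every agent at least $2$, so the output is $(2,2)$. By Lemma~\ref{lem:move} again, $G(1+\theta,0)$ is represented by $(2,2)$. Symmetrically, $G(-1-\theta,0)$ is represented by $(-2,-2)$.

On the instance formed by these last two groups, the output must have a facility at $2$ or at $-2$. The group on the opposite side then has average cost at least $3\lambda+2(1-\lambda)=2+\lambda$, while $(0,0)$ costs $\lambda(1+\theta)$. Letting $\theta\to0$, we conclude that every strategyproof mechanism has distortion at least
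\[
\min\Big\{\frac1{1-\lambda},\ 1+\frac2\lambda\Big\}.
\]
Both terms tend to $2+\sqrt3$ as $\lambda\to\sqrt3-1$.
\end{proof}

For $\gamma\in(0,1)$, put
\[
U(\gamma)=1+2\max\Big\{\frac{1-\gamma}{\gamma},\ \frac1{1-\gamma}\Big\}.
\]
At $\gamma=(3-\sqrt5)/2$ both fractions equal $(1+\sqrt5)/2$, so $U(\gamma)=2+\sqrt5$.

\begin{theorem}\label{thm:MoAup}
For $\alpha\in(0,1)$, the $(\alpha,1)$-Quantile Mechanism has Max-of-Average distortion at most $U(\alpha)$. For $\alpha=(3-\sqrt5)/2$, this is $2+\sqrt5$.
\end{theorem}

\begin{proof}
Since $\beta=1$, every group has $p_d\le p$, so (L) gives $\MoA(L)\ge\alpha$ and $\MoA(N\setminus L)\le1-\alpha$. Some group has $p_d=p$, so (R) gives $\MoA(R)\ge1-\alpha$, while $\MoA(N\setminus R)\le1$. Apply Lemma~\ref{lem:main}.
\end{proof}

\section{Average-of-Max cost}

The lower bound is already proved, and the upper bound exchanges the roles of the two quantiles.

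\begin{theorem}\label{thm:AoMlow}
Every strategyproof mechanism has Average-of-Max distortion at least $3$.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thm:AoAlow} uses only groups of one agent, for which $\AoM=\AoA$.
\end{proof}

\begin{theorem}\label{thm:AoMup}
For $\beta\in(0,1)$, the $(1,\beta)$-Quantile Mechanism has Average-of-Max distortion at most $U(\beta)$. For $\beta=(3-\sqrt5)/2$, this is $2+\sqrt5$.
\end{theorem}

\begin{proof}
Here $\AoM(S)$ is the fraction of groups that meet $S$. Since $\alpha=1$, a group with $p_d\le p$ lies entirely in $L$, so (L) gives $\AoM(L)\ge\beta$ and $\AoM(N\setminus L)\le1-\beta$. A group with $p_d\ge p$ meets $R$, so (R) gives $\AoM(R)\ge1-\beta$, while $\AoM(N\setminus R)\le1$. Apply Lemma~\ref{lem:main}.
\end{proof}

\section{Conclusions and Future Work}

The four upper bounds of Xu et al.~\cite{XLFV} are four evaluations of one inequality. Its proof applies unchanged to any monotone norm of the cost vector, so it may be useful for other objectives. The best distortion is still known only for the Max-of-Max cost. It lies in $[3,7]$ for the Average-of-Average cost, in $[2+\sqrt3,\,2+\sqrt5]$ for the Max-of-Average cost, and in $[3,\,2+\sqrt5]$ for the Average-of-Max cost, and we leave these gaps open.

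\end{document}
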